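# A Short Proof of Exactness for Robust Potential-Based Network Design with Controllable Elements on Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adjustable robust design of potential-based networks whose loads range over a compact set and whose controllable elements lie on no cycle. For this setting, Rolsing and Thürauf characterized robust feasibility, reformulated the associated bilevel problems, and proved that an adversarial algorithm is finite and exact. We give a short, self-contained proof of these results in the same generality, correcting one degenerate case in the encoding of the master problem. The characterization needs only uniqueness of the flow. The reformulations for potential bounds and operating cost both follow from one lemma on difference constraints, without contracting the network. The same lemma bounds the multipliers of the operating-cost problem by the sum $W$ of the operating-cost coefficients. The earlier bounds were as large as $k(k-1)W$ for $k$ passive components.

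*2020 Mathematics Subject Classification.* 90C17, 90C35, 90C11.

*Key words and phrases.* Robust optimization, Potential-based flows, Difference constraints, Bilevel optimization.

## 1. Introduction

Gas, hydrogen, and water networks are built long before their loads are known. Their stationary physics is commonly described by potential-based flows, in which the flow on a pipe is tied to the potential difference between its ends; see [8]. Compressors, pumps, and control valves let the operator change potentials once the load has been observed. The planner thus looks for a design that can serve every load in an uncertainty set and minimizes construction cost plus worst-case operating cost.

For networks without controllable elements, Thürauf, Grübel, and Schmidt [11] solve the robust design problem by generating worst-case loads. Controllable elements that lie on no cycle are treated by Aßmann, Liers, and Stingl [2] for robust gas network operation, and by Plein, Thürauf, Labbé, and Schmidt [9] for gas market bookings. Building on [9, 11], Rolsing and Thürauf [10] prove that, under this structural assumption, an adversarial algorithm solves the design problem exactly in finitely many iterations. This result [10, Theorem 6] rests on a characterization of robust feasibility [10, Theorem 2] and on three reformulations [10, Theorems 3–5].

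Their proof imports existence and uniqueness of passive flows from [6], acyclicity from [5], and two theorems of [9], which are transferred from gas networks to the general model. The reformulations are set on a contracted network. They are then reduced to one level through KKT conditions, and six further lemmas supply the big-$M$ values for the operating-cost problem.

We prove Theorems 2–6 of [10] without using any of these results. Apart from elementary calculus and linear algebra, we need only linear programming duality and flow decomposition. The simplifications are the following.

First, the characterization of robust feasibility requires no existence theorem. It follows from uniqueness of the flow, which is a single identity on the whole network.

Second, once the flow is fixed, all remaining constraints bound a difference of two potentials. The dual of the operator's problem is therefore an uncapacitated flow problem, in which cycles can be deleted. One lemma based on this observation handles potential bounds and operating cost together. It gives the bilevel reformulations, single-level reformulations, and attainment of the worst cases.

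Third, deleting cycles also bounds the multipliers. This replaces Lemmas 7–11 of [10] and improves their constants.

The ingredients have well-known origins. The energy and monotonicity arguments for nonlinear networks are classical [3, 4], as is the duality between potentials and flows [1]. The closest earlier argument is that of [9]. We take from it the idea of letting the leader choose the flow and the activation variables. That paper also interprets the dual of the potential-bound problem as a flow on the contracted network and derives value-function reformulations. The potential shift in Theorem 2 and the closing argument in Theorem 8 are as in [10]; the latter is the usual one for cuts on binary variables [7].

Section 2 fixes the model, and Section 3 contains the complete proof. Section 4, which the proof does not use, derives the big-$M$ values.

## 2. Problem Statement

### 2.1. Potential-Based Networks with Controllable Elements

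Let $G=(V,A)$ be a finite directed multigraph whose arcs are either passive or active. We write $a=(u,v)$ even if there are parallel arcs. Each passive arc has a continuous, strictly increasing, and odd function $\Phi_a:\mathbb R\to\mathbb R$.

An active arc $a=(u,v)$ is a controllable element. We put $(\mathrm{lo}(a),\mathrm{hi}(a))=(u,v)$ if it increases the potential, like a compressor, and $(\mathrm{lo}(a),\mathrm{hi}(a))=(v,u)$ if it decreases it, like a control valve. In both cases its control is
$$\Delta_a(\pi):=\pi_{\mathrm{hi}(a)}-\pi_{\mathrm{lo}(a)}.$$
The element has a range $\Delta_a^+\ge0$ and a threshold $m_a\ge0$. Let $\chi_a(q_a)=1$ if $q_a>m_a$ and $\chi_a(q_a)=0$ otherwise.

For a load $d\in\mathbb R^V$, flows $q$ and potentials $\pi$ must satisfy
$$\sum_{a\in\delta^{\rm in}(u)}q_a-\sum_{a\in\delta^{\rm out}(u)}q_a=d_u\qquad\text{for all nodes }u,\tag{1a}$$
$$\pi_u-\pi_v=\Phi_a(q_a)\qquad\text{for all passive }a=(u,v),\tag{1b}$$
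$$0\le\Delta_a(\pi)\le\Delta_a^+\chi_a(q_a)\qquad\text{for all active }a,\tag{1c}$$
together with the finite bounds
$$q^-\le q\le q^+,\qquad \pi^-\le\pi\le\pi^+.\tag{2}$$

### 2.2. Adjustable Robust Network Design

Let $U\subset\mathbb R^V$ be a nonempty compact set of loads with $\sum_u d_u=0$. Some arcs $A_{\rm ca}\subseteq A$ are candidates, and the others exist already. A design $x\in X\subseteq\{0,1\}^{A_{\rm ca}}$ defines the graph $G(x)$ on $V$ that consists of the existing arcs and the candidates with $x_a=1$.

Let $Y(x,d)$ be the set of solutions $(q,\pi)$ of (1) and (2) on $G(x)$. Given construction costs $c\ge0$ and operating costs $w\ge0$, the design problem is
$$\min_{x\in X}F(x),\qquad F(x):=c^\top x+\sup_{d\in U}\ \inf_{(q,\pi)\in Y(x,d)}w^\top\Delta(\pi).\tag{3}$$
Here $w^\top\Delta(\pi)$ is summed over the active arcs of $G(x)$, and we use $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. This is Problem (8) of [10], where unbuilt arcs are switched off by big-$M$ terms instead of being deleted.

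A design is *robust feasible* if $Y(x,d)\ne\emptyset$ for all $d\in U$. Since the controls are bounded, this is equivalent to $F(x)<\infty$. The structural assumption of [10] is in force throughout.

**Assumption 1.** *For each $x\in X$, every active arc of $G(x)$ is a bridge, that is, it lies on no undirected cycle.*

## 3. Adversarial Approach

We first test a fixed design for robust feasibility, then compute its worst-case cost, and finally combine both steps into the algorithm. We use two textbook facts.

- *Linear programming duality.* A feasible and bounded linear program has an optimal solution, and so does its dual. The two values agree, and any two such solutions satisfy complementary slackness.
- *Flow decomposition* [1, Theorem 3.5]. A nonnegative arc flow is a sum of nonnegative flows on directed cycles and simple directed paths. The path values add up to the total supply, that is, the sum of the positive net outflows of the nodes.

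In Sections 3.1 and 3.2, the design $x\in X$ is fixed, and $H$ denotes either $G(x)$ or one of its connected components.

### 3.1. Robust Feasibility

For a component $C$ of $G(x)$ and an arc $a$ of $C$, the adversarial problems of [10] are
$$\mu_C:=\max_{d\in U}\Big|\sum_{u\in V(C)}d_u\Big|,\tag{4a}$$
$$\varphi_C:=\sup_{d\in U}\ \inf_{q,\pi,y,z}\{y+z:\ (1),\ \pi_u^--y\le\pi_u\le\pi_u^++z\ \text{ for all }u\},\tag{4b}$$
$$\underline q_a:=\inf_{d\in U}\sup_{q,\pi}\{q_a:(1)\},\qquad \bar q_a:=\sup_{d\in U}\inf_{q,\pi}\{q_a:(1)\}.\tag{4c}$$
All constraints are imposed on $C$, and $y,z\in\mathbb R$ are free.

**Lemma 1.** *For a given load, all solutions of (1a) and (1b) on $H$ have the same flow.*

*Proof.* If $(q,\pi)$ and $(q',\pi')$ are solutions, then $q-q'$ is a circulation. Hence it vanishes on bridges, in particular on active arcs, and it is orthogonal to every vector of potential differences. Thus
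$$0=\sum_{a=(u,v)}(q_a-q'_a)\big((\pi_u-\pi_v)-(\pi'_u-\pi'_v)\big)=\sum_{a\text{ passive}}(q_a-q'_a)\big(\Phi_a(q_a)-\Phi_a(q'_a)\big).$$
Strict monotonicity gives $q=q'$. □

**Theorem 2** ([10, Theorem 2]). *Under Assumption 1, the design $x$ is robust feasible if and only if every component $C$ of $G(x)$ satisfies*
$$\mu_C=0,\qquad \varphi_C\le0,\qquad \underline q_a\ge q_a^-\ \text{ and }\ \bar q_a\le q_a^+\ \text{ for all arcs }a\text{ of }C.\tag{5}$$

*Proof.* Constraints (1) and (2) separate over the components, so we consider one component $C$. Suppose that they are solvable on $C$ for every $d\in U$. Summing (1a) gives $\mu_C=0$. Inserting the solutions into the inner problems of (4b) and (4c), with $y=z=0$, gives the other conditions.

Conversely, assume (5) and fix $d\in U$. Since $\varphi_C\le0$, the inner problem of (4b) is feasible. By Lemma 1, its feasible points share one flow $q$, so it is a linear program in $(\pi,y,z)$. It is bounded because $y+z\ge\pi_u^--\pi_u^+$ for any node $u$. Hence it has a solution with $y+z\le0$. Adding $y$ to all potentials preserves (1), and
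$$\pi_u^-\le\pi_u+y\le\pi_u^++y+z\le\pi_u^+.$$
For this load, both inner problems in (4c) have the value $q_a$. Therefore $q_a^-\le\underline q_a\le q_a\le\bar q_a\le q_a^+$, and (2) holds. □

We now remove the inner problems from (4). Call $H$ *balanced* if $\mu_C=0$ for each of its components. This is automatic if $G(x)$ is connected, the case in which [10] develops the reformulations. In general, the algorithm checks it before using them. Put
$$M:=\max_{d\in U}\sum_{u\in V}\max\{d_u,0\}.$$

**Lemma 3.** *If $H$ is balanced, then for each $d\in U$ there is a solution $(q(d),p)$ of (1) on $H$ with $\Delta(p)=0$ and $\|q(d)\|_\infty\le M$.*

*Proof.* The solutions of (1a) form an affine space, which is nonempty because $d$ can be routed along a spanning forest. Active arcs are bridges, so their flows are constant on this space. Each summand of
$$\mathcal E(q):=\sum_{a\text{ passive}}\int_0^{q_a}\Phi_a(t)\,dt$$
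is nonnegative, strictly increasing in $|q_a|$, and unbounded. Hence $\mathcal E$ has a minimizer $q$ on the space. The Lagrange multipliers of (1a) give a vector $p$ with $\partial\mathcal E/\partial q_a=p_u-p_v$ for all $a=(u,v)$. This is (1b) on passive arcs and $\Delta_a(p)=0$ on active arcs, so (1c) holds as well.

Orient the arcs along $q$. A directed cycle with positive flow would consist of passive arcs, and reducing the flow on it would lower $\mathcal E$. Thus $q$ decomposes into paths, whose total value is at most $M$. □

For balanced $H$, let $K$ be the set of all $(d,q,p,s)$ with
$$d\in U,\qquad (q,p)\text{ satisfies (1a) and (1b) on }H,\qquad\Delta(p)=0,\tag{6a}$$
$$s_a\in\{0,1\},\qquad q_a\le m_a(1-s_a)+Ms_a\qquad\text{for all active arcs }a\text{ of }H,\tag{6b}$$
where $p$ is normalized to vanish at one fixed node of each component. By Lemmas 1 and 3, the triples $(d,q,s)$ that occur in $K$ are exactly those with
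$$d\in U,\qquad q=q(d),\qquad s\text{ binary},\qquad s\ge\chi(q).\tag{7}$$
The set $K$ is closed, and its points satisfy $\|q\|_\infty\le M$ and $\|p\|_\infty\le\sum_{a\text{ passive}}\Phi_a(M)$. So $K$ is nonempty and compact.

The next lemma is the core of the proof.

**Lemma 4.** *Let $H$ be balanced. Let $(N,E)$ be a finite directed multigraph whose arc lengths $\ell_e(q,s)$ are continuous in $(q,s)$ and nondecreasing in $s$. Let $b\in\mathbb R^N$ and $B\ge\sum_v\max\{b_v,0\}$. Suppose that*
$$L(q,s):=\min_{\pi\in\mathbb R^N}\{b^\top\pi:\ \pi_v-\pi_u\le\ell_e(q,s)\ \text{ for all }e=(u,v)\in E\}\tag{8}$$
*is finite on $K$. Let $\Lambda$ be the polytope of flows $\lambda\in\mathbb R^E_{\ge0}$ that have net outflow $b_v$ and total outflow at most $B$ at every node $v$. Then, at each point of $K$, the dual of (8) has an optimal solution in $\Lambda$. Moreover,*
$$\sup_{d\in U}L\big(q(d),\chi(q(d))\big)=\max_K L(q,s)=\max_{K\times\Lambda}\ -\ell(q,s)^\top\lambda.\tag{9}$$
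*Both maxima exist, and the load of any maximizer attains the supremum.*

*Proof.* The dual of (8) maximizes $-\ell^\top\lambda$ over all flows $\lambda\ge0$ with net outflows $b$. Summing the constraints of (8) at a feasible point shows that every directed cycle has nonnegative length. We may therefore delete the cycles from a decomposition of an optimal $\lambda$. What remains are simple paths of total value at most $B$, so the resulting optimal flow lies in $\Lambda$.

This proves the second equality in (9). The maxima exist because $-\ell^\top\lambda$ is continuous on the compact set $K\times\Lambda$. Finally, increasing $s$ relaxes (8). By (7), the choice $s=\chi(q(d))$ thus maximizes $L$ for each fixed $d$. This gives the first equality and the last claim. □

To apply the lemma to (4b), fix $q$ and replace $\chi(q)$ by $s$. We obtain the following linear program on $H$:
$$f(q,s):=\min_{\pi,y,z}\{y+z:\ \text{(1b)},\ \ 0\le\Delta_a(\pi)\le\Delta_a^+s_a,\ \ \pi_u^--y\le\pi_u\le\pi_u^++z\}.\tag{10}$$
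Add two nodes $r^+$ and $r^-$ with potentials $\pi_{r^+}=z$ and $\pi_{r^-}=-y$. Then (10) has the form (8), with the following arcs.

| Constraint | Arc | Length |
|---|---|---|
| (1b) for $a=(u,v)$ | $(v,u)$ and $(u,v)$ | $\Phi_a(q_a)$ and $-\Phi_a(q_a)$ |
| $\Delta_a(\pi)\le\Delta_a^+s_a$ | $(\mathrm{lo}(a),\mathrm{hi}(a))$ | $\Delta_a^+s_a$ |
| $\Delta_a(\pi)\ge0$ | $(\mathrm{hi}(a),\mathrm{lo}(a))$ | $0$ |
| $\pi_u\le\pi_u^++z$ | $(r^+,u)$ | $\pi_u^+$ |
| $\pi_u\ge\pi_u^--y$ | $(u,r^-)$ | $-\pi_u^-$ |

The objective is $\pi_{r^+}-\pi_{r^-}$, so we can take $B=1$. Let $\Lambda_f$ be the resulting polytope.

**Theorem 5** (cf. [10, Theorems 3 and 4]). *Under Assumption 1, let $H=C$ be a component of $G(x)$ with $\mu_C=0$. Then, for every arc $a$ of $C$,*
$$\underline q_a=\min_{d,q,\pi}\{q_a:\ d\in U,\ (1)\},\qquad \bar q_a=\max_{d,q,\pi}\{q_a:\ d\in U,\ (1)\}.$$
*Moreover,*
$$\varphi_C=\max_K f(q,s)=\max_{K\times\Lambda_f}-\ell(q,s)^\top\lambda,$$
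*and all these extrema are attained.*

*Proof.* By Lemmas 1 and 3, System (1) is solvable for each $d\in U$, and its only flow is $q(d)$. Both sides of the first two identities are therefore extrema of $q_a$ over the compact set $K$.

For the same reason, the inner problem of (4b) has the value $f(q(d),\chi(q(d)))$. On $K$, Problem (10) is feasible, with $\pi=p$ and large $y,z$. It is bounded below by $\pi_u^--\pi_u^+$ for any node $u$. Hence Lemma 4 applies. □

### 3.2. Robust Optimality

Let $x$ be robust feasible and $H=G(x)$, which is then balanced. The worst-case operating cost is defined in [10] as
$$\psi(x):=\sup_{d\in U}\ \inf_{q,\pi}\{w^\top\Delta(\pi):\ (1),\ \pi^-\le\pi\le\pi^+\}.\tag{11}$$
The corresponding linear program is
$$g(q,s):=\min_\pi\{w^\top\Delta(\pi):\ \text{(1b)},\ \ 0\le\Delta_a(\pi)\le\Delta_a^+s_a,\ \ \pi^-\le\pi\le\pi^+\}.\tag{12}$$
To write it in the form (8), merge $r^+$ and $r^-$ in the table into one node $r$. With $\mathbf e_v$ denoting unit vectors and sums taken over the active arcs of $G(x)$, set
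$$b=\sum_a w_a\big(\mathbf e_{\mathrm{hi}(a)}-\mathbf e_{\mathrm{lo}(a)}\big),\qquad B=W:=\sum_a w_a.$$
Adding a constant to all potentials changes neither the constraints nor the objective of (8). We may thus fix $\pi_r=0$, which gives (12). Let $\Lambda_g$ be the resulting polytope.

**Theorem 6** (cf. [10, Theorem 5]). *Under Assumption 1, every robust feasible design $x$ satisfies $F(x)=c^\top x+\psi(x)$ and*
$$\psi(x)=\max_K g(q,s)=\max_{K\times\Lambda_g}-\ell(q,s)^\top\lambda.$$
*These maxima, as well as the supremum and the infima defining $F(x)$, are attained.*

*Proof.* For each $d\in U$, the only flow in (1) is $q(d)$, and it meets the flow bounds because $Y(x,d)\ne\emptyset$. So the inner problems of (3) and (11) are both the linear program (12) at $(q(d),\chi(q(d)))$. This program is feasible, stays feasible when $s$ increases, and is bounded below by $0$. Hence $g$ is finite on $K$, and Lemma 4 applies. □

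**Remark 7.** The problems $\max_K f$ and $\max_K g$ are the bilevel problems (18) and (21) of [10] in other variables. The follower there chooses one shift $\tau_j$ for each *passive component*, that is, each component left after deleting the active arcs. At a point of $K$, a vector $\pi$ satisfies (1b) if and only if $\pi-p$ equals a constant $\tau_j$ on each passive component. Since $\Delta(p)=0$, the control $\Delta_a(\pi)$ is the difference of the shifts at the ends of $a$. Substituting $\pi_u=p_u+\tau_j$ thus turns our programs (10) and (12) into the lower-level problems (19) and (22) of [10]. Normalizing $p$ has no effect, since $f$ and $g$ do not depend on $p$.

### 3.3. Algorithm

Define $\overline Y(x,d)$ like $Y(x,d)$, but let an active arc operate as soon as $q_a\ge m_a$. This set is compact and contains $Y(x,d)$. For a finite nonempty set $S\subseteq U$, a set $X'$ of evaluated designs, and a set $X''$ of rejected designs, the master problem minimizes $\eta$ over $x\in X$ subject to
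$$(q^d,\pi^d)\in\overline Y(x,d),\quad \eta\ge c^\top x+w^\top\Delta(\pi^d),\qquad d\in S,\tag{13a}$$
$$\eta\ge c^\top x+\psi(x')\,(1-\|x-x'\|_1),\qquad x'\in X',\tag{13b}$$
$$\|x-x'\|_1\ge1,\qquad x'\in X''.\tag{13c}$$
If it is feasible, it has an optimal solution, because $X$ is finite and the sets $\overline Y(x,d)$ are compact.

This is Problem (23) of [10], up to one correction. There, activation is encoded by $q_a\ge m_as_a+q_a^-(1-s_a)$ with binary $s_a$. For an unbuilt active candidate with $q_a^->0$ and $m_a>0$, this contradicts $q_a=0$ and wrongly excludes the design. One should read $\min\{q_a^-,0\}$ for $q_a^-$ in that inequality. The encoding then admits the same pairs $(x,\eta)$ as (13).

**Algorithm 1** ([10]).

1. Choose a finite nonempty set $S\subseteq U$, and put $X'=X''=\emptyset$.
2. Solve (13). If it is infeasible, report that (3) is infeasible. Otherwise, let $(x,\eta)$ be optimal.
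3. Test (5) on all components: first balance, and then, using Theorem 5, the flow bounds and the potential bounds. At the first of these three tests that fails, add a violating load to $S$, add $x$ to $X''$, and go to Step 2.
4. Compute $\psi(x)$ by Theorem 6. If $\eta<c^\top x+\psi(x)$, add $x$ to $X'$ and go to Step 2. Otherwise, return $x$.

In [10], a specific violating load is selected in Step 3. The proof works for every choice.

**Theorem 8** ([10, Theorem 6]). *Under Assumption 1, Algorithm 1 stops after solving at most $|X|+1$ master problems. It returns an optimal solution of (3) if a robust feasible design exists, and it reports infeasibility otherwise.*

*Proof.* By Theorems 2, 5, and 6, the subproblems have optimal solutions, Step 3 rejects $x$ exactly if it is robust infeasible, and Step 4 compares $\eta$ with $F(x)$.

Consider an iteration that does not stop. Its design is not yet in $X''$, by (13c). It is not yet in $X'$ either, since it would then pass Step 3 and satisfy $\eta\ge F(x)$ by (13b). So the iteration enlarges $X'\cup X''\subseteq X$, which proves the bound.

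Now let $\hat x$ be any robust feasible design. Then $(\hat x,F(\hat x))$ is feasible for every master problem:

- For (13a), take a cheapest point of $Y(\hat x,d)$ for each $d\in S$.
- The right-hand side of (13b) equals $F(\hat x)$ if $x'=\hat x$. Otherwise, it is at most $c^\top\hat x\le F(\hat x)$, because $\psi\ge0$.
- Constraint (13c) holds because $X''$ contains only robust infeasible designs.

Hence a report of infeasibility is correct. Moreover, a returned design satisfies $F(x)\le\eta\le F(\hat x)$ for every robust feasible $\hat x$. □

## 4. Big-M Values for the KKT-Based Reformulation

The single-level problems in Theorems 5 and 6 have products of variables in their objectives. One may prefer the linearized KKT conditions used in [10]. Lemma 4 already contains the constants needed for the operating-cost problem.

Let $V_1,\dots,V_k$ be the node sets of the passive components. After reversing the sign of $\alpha_a$ on potential-decreasing elements, the multiplier conditions in (25) and (26) of [10] read
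$$\sum_{a:\,\mathrm{lo}(a)\in V_j}\alpha_a-\sum_{a:\,\mathrm{hi}(a)\in V_j}\alpha_a=\sum_{u\in V_j}(\delta_u^+-\delta_u^-),\qquad j=1,\dots,k,\tag{14a}$$
$$0\le\beta_a\perp\Delta_a^+s_a-\Delta_a(\pi),\qquad 0\le w_a+\beta_a-\alpha_a\perp\Delta_a(\pi),\tag{14b}$$
$$0\le\delta_u^+\perp\pi_u^+-\pi_u,\qquad 0\le\delta_u^-\perp\pi_u-\pi_u^-.\tag{14c}$$
Here $a$ ranges over the active arcs of $G(x)$, $u$ ranges over $V$, and $\perp$ means that the product is zero. The primal slacks are at most $\Delta_a^+$ in (14b) and at most $\pi_u^+-\pi_u^-$ in (14c). It remains to bound the multipliers.

**Corollary 9.** *Under Assumption 1, let $x$ be robust feasible. For every point of $K$ and every optimal solution $\pi$ of (12), System (14) has a solution in which all of*
$$|\alpha_a|,\qquad\beta_a,\qquad w_a+\beta_a-\alpha_a,\qquad\delta_u^+,\qquad\delta_u^-$$
*are at most $W$.*

*Proof.* Take an optimal dual flow $\lambda\in\Lambda_g$ from Lemma 4. Let $\beta_a,\gamma_a,\delta_u^+,\delta_u^-$ be its values on the arcs in the last four rows of the table, in this order. They all lie in $[0,W]$. Put $\alpha_a:=w_a+\beta_a-\gamma_a$. Complementary slackness gives (14b) and (14c), and summing the net outflows of $\lambda$ over $V_j$ gives (14a).

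The flow through $r$ is $\sum_u\delta_u^+=\sum_u\delta_u^-\le W$. Summing (14a) over the side of the bridge $a$ that contains $\mathrm{lo}(a)$ shows that $\alpha_a$ is the sum of $\delta_u^+-\delta_u^-$ over that side. Hence $|\alpha_a|\le W$. □

Lemmas 8–11 of [10] give $kW$ for $\delta^+$ and $k(k-1)W$ for $\delta^-$, $|\alpha|$, and $\beta$. The common bound $W$ cannot be lowered in general. To see this, take a star of compressors leaving a node $u$, with $m_a=0$, $\Delta_a^+=2$, wide flow bounds, and a single load that withdraws one unit at each leaf. Let the bounds fix the potential to $0$ at $u$ and to $1$ at the leaves. Then (14b) forces $\alpha=w$, and (14a) gives $\delta_u^+\ge W$.

## 5. Conclusion

When all controllable elements are bridges, the load determines the flow, and the operator is left with a system of difference constraints. The characterization, the reformulations, and the exactness theorem of [10] follow from this fact by short arguments, which also give smaller big-$M$ values. We have not tested whether these values reduce running times. For controllable elements on cycles, Lemma 1 can fail, and the proof does not apply.
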